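\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact list replicability of large-margin halfspaces\\ with dimension-free samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blondal, Hatami, Hatami, Lalov, and Tretiak showed that $\gamma$-margin half-spaces in $\R^d$ satisfy $d/2+1\le\LR_\epsilon(\cH^d_\gamma)\le d$ for every error $\epsilon\in(0,1/2)$. We strengthen both inequalities.
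\begin{itemize}
\item If $\gamma\le 1/\sqrt2$, then $\LR_\epsilon(\cH^d_\gamma)=d$ for \emph{every} $\epsilon<1/2$. Earlier proofs of this equality needed either $\epsilon$ or $\gamma$ to be small in terms of $d$.
\item If $q$ is a prime power and $\frac1q<2\gamma^2-1<\frac1{q-1}$, then for every $\epsilon<1/2$,
\[\LR_\epsilon(\cH^d_\gamma)=\min\{d,\ d+1-\lfloor d/q\rfloor\}.\]
\item List size $d$ is attained with $\mathrm{poly}(1/\gamma,1/\epsilon,1/\delta)$ examples, independently of $d$, where $\delta$ is the failure probability.
\item For all but countably many margins, including margins at which we cannot compute it, the optimal list size is attained with a number of examples independent of $d$.
\end{itemize}
The lower bound applies equivariant topology to $q$-tuples of distributions whose labels cancel on average. The dimension-free learners rest on a Lipschitz sparsification scheme with few possible outputs.
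\end{abstract}

\section{Introduction}

A margin assumption removes the dimension from most guarantees for linear classification. If the data lie on $\bbS^{d-1}$ at distance at least $\gamma$ from a separating hyperplane through the origin, then the number of examples needed for learning does not depend on $d$. The same is true when two runs sharing a random seed must return the same hypothesis~\cite{KKLVZ}.

List replicability~\cite{CMY,DPVV} behaves differently. Here the learner's output must, with high probability, fall in a short list of accurate hypotheses determined by the distribution. For the class $\cH^d_\gamma$ of $\gamma$-margin half-spaces, the main theorem of Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{Source} bounds the shortest possible list at error $\epsilon\in(0,1/2)$ by
\begin{equation}\label{eq:source}
\frac d2+1\le\LR_\epsilon(\cH^d_\gamma)\le d .
\end{equation}
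The same authors later showed that both extremes occur~\cite{Tight}. The value is $d$ if $\gamma<1/\sqrt d$, or if $\gamma<1/\sqrt2$ and $\epsilon$ is small enough in terms of $\gamma$ and $d$. It is $\lceil d/2\rceil+1$ if $\gamma$ exceeds a threshold $\gamma_0(d)<1$. They asked for which parameters the value is $d$, and whether all intermediate integers occur. To our knowledge, these are the best previous results.

We determine $\LR_\epsilon(\cH^d_\gamma)$, simultaneously for all $d\ge2$ and all $\epsilon<1/2$, for a set of margins of Lebesgue measure greater than $0.95$. On this set, beating a random guess by any fixed amount requires exactly as long a list as learning to arbitrarily high accuracy.

We also remove the dimension from the sample complexity. The learner behind \eqref{eq:source} uses a sample that grows with $d$, so it gives up the main benefit of the margin. Such a cost might seem inherent: for estimating the biases of $d$ coins, there is a trade-off between list size and sample size~\cite{CBPV}. We show that for half-spaces, at any fixed accuracy and confidence, lists of optimal size are compatible with a bounded sample.

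\subsection{Preliminaries}

Norms and diameters are Euclidean unless marked otherwise. We write $t_+=\max\{t,0\}$ and $\sgn(0)=1$, and $\norm{a}_0$ denotes the number of nonzero entries of $a$. Throughout, $d\ge2$, $\gamma,\delta\in(0,1)$, and $\epsilon\in(0,1/2)$.

\paragraph{Large-margin half-spaces.}
The partial class $\cH^d_\gamma$ has one concept for each $u\in\bbS^{d-1}$. It labels $x\in\bbS^{d-1}$ by $\sgn\inp ux$ if $|\inp ux|\ge\gamma$, and is undefined elsewhere. A distribution $\mu$ on $\bbS^{d-1}\times\{\pm1\}$ is \emph{realizable} if some unit vector $u$ satisfies $y\inp xu\ge\gamma$ for $\mu$-almost every $(x,y)$. This agrees with the definition through finite samples in~\cite{Source}, because the sphere is compact and an infinite sample is almost surely dense in the support. A \emph{hypothesis} is a function $h:\bbS^{d-1}\to\{\pm1\}$, and $\loss_\mu(h)=\Pr_{(x,y)\sim\mu}[h(x)\ne y]$.

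\paragraph{List replicability.}
An \emph{$(\epsilon,\delta,L)$-learner with $n$ examples} is a randomized map from samples of size $n$ to hypotheses with the following property. For every realizable $\mu$, there is a set of at most $L$ hypotheses, each of loss at most $\epsilon$, that contains the output with probability at least $1-\delta$ when the sample is drawn from $\mu^n$.

The number $\LR_\epsilon(\cH^d_\gamma)$ is the least $L$ for which such a learner exists for every $\delta$, and $\LR=\sup_\epsilon\LR_\epsilon$. Requiring a single rule for all $\delta$, as in~\cite{Source}, changes nothing, since a rule can read $\delta$ off the sample size.

\paragraph{Covers of the sphere.}
The \emph{order} of a cover is the largest number of its members with a common point. Let $M(d,\gamma)$ be the least order of a finite open cover of $\bbS^{d-1}$ by sets of diameter less than $2\gamma$. This is a reparametrization of the Urysohn widths of the sphere; see~\cite[Section~6]{AKV}. The correspondence between list replicable learners and covers was developed in~\cite{CMY,CCMY,Simplicial}.

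\section{Main theorem}

For an integer $r\ge2$, put
\[
\gamma_r=\sqrt{\frac{r}{2(r-1)}},\qquad L_r(d)=\min\Big\{d,\ d+1-\Big\lfloor\frac dr\Big\rfloor\Big\}.
\]
Thus $2\gamma_r$ is the edge length of a regular simplex with $r$ vertices and circumradius $1$. The sequence $\gamma_r$ decreases from $\gamma_2=1$ to $1/\sqrt2$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge2$ and $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item[(i)] If $q$ is a prime power and $\gamma<\gamma_q$, then $\LR_\epsilon(\cH^d_\gamma)\ge L_q(d)$.
\item[(ii)] For every $\gamma$, we have $\LR_\epsilon(\cH^d_\gamma)\le M(d,\gamma)\le d$. If $r\ge2$ is an integer and $\gamma>\gamma_{r+1}$, then $M(d,\gamma)\le L_r(d)$.
\end{enumerate}
In particular,
\[
\LR_\epsilon(\cH^d_\gamma)=
\begin{cases}
d&\text{if }\gamma\le1/\sqrt2,\\
L_q(d)&\text{if }\gamma_{q+1}<\gamma<\gamma_q\text{ and $q$ is a prime power.}
\end{cases}
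\]
\end{theorem}

The first case follows by taking $q>d$ in (i). Taking $q=2$ recovers the lower bound in \eqref{eq:source}. Our second theorem makes all the upper bounds dimension-free.

\begin{theorem}[Dimension-free samples]\label{thm:samples}
Fix $\gamma$, $\epsilon$ and $\delta$.
\begin{enumerate}
\item[(i)] For every $d\ge2$, the class $\cH^d_\gamma$ has an $(\epsilon,\delta,d)$-learner with
\[O\Big(\gamma^{-6}\epsilon^{-5}\delta^{-9}\log^4\frac1{\gamma\epsilon\delta}\Big)\]
examples. The implied constant is absolute.
\item[(ii)] There is $n=n(\gamma,\epsilon,\delta)$ such that, for every $d\ge2$, the class $\cH^d_\gamma$ has an $(\epsilon,\delta,M(d,\gamma))$-learner with $n$ examples.
\item[(iii)] For all $\gamma$ outside a countable set, $M(d,\gamma)=\LR(\cH^d_\gamma)$ for every $d\ge2$. Hence the list size in (ii) is the list replicability number.
\end{enumerate}
\end{theorem}

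The lower bounds in~\cite{Source,Tight} assign one distribution to each unit vector and study the cover of $\bbS^{d-1}$ induced by a learner. For very small $\epsilon$, the members of this cover have bounded diameter. For $\epsilon$ near $1/2$, a hypothesis may err on almost half of each distribution, and this control is lost. We instead assign $q$ distributions to each $q$-tuple of vectors with sum zero. Each distribution depends on the whole tuple, and their labels cancel, so that no hypothesis is even weakly accurate on all of them.

For Theorem~\ref{thm:samples}, we break an estimated weight vector into small pieces and distribute the pieces among a number of groups that is a small fraction of $d$. A random group already predicts well. Rounding a coordinate up or down changes only one piece, and hence only one group, which keeps the list short.

\subsection{Applications}

\paragraph{The transition between the two extremes.}
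For $d\ge5$, the first steps given by Theorem~\ref{thm:main} are as follows.
\[
\begin{array}{c|cccc}
\gamma^2&(3/4,1)&(2/3,3/4)&(5/8,2/3)&(3/5,5/8)\\\hline
\LR_\epsilon(\cH^d_\gamma)&\lceil d/2\rceil+1&\lceil 2d/3\rceil+1&\lceil 3d/4\rceil+1&\lceil 4d/5\rceil+1
\end{array}
\]
In particular, the threshold $\gamma_0(d)$ of~\cite{Tight} can be taken to be $\sqrt3/2$, and this is best possible for $d\ge4$. The next corollary addresses the question in~\cite{Tight} about intermediate values.

\begin{corollary}
If $\gamma\ne\sqrt3/2$, then $\LR_\epsilon(\cH^d_\gamma)$ is not strictly between $L_2(d)$ and $L_3(d)$. For $d\ge18$, the function $\gamma\mapsto\LR(\cH^d_\gamma)$ omits an integer in $[\lceil d/2\rceil+1,d]$.
\end{corollary}
\begin{proof}
The value is $L_2(d)$ for $\gamma>\gamma_3=\sqrt3/2$ and at least $L_3(d)$ for $\gamma<\gamma_3$. If $d\ge18$, at least two integers lie strictly between these numbers, and $\gamma=\gamma_3$ accounts for at most one.
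\end{proof}

\paragraph{The remaining margins.}
The margins at which Theorem~\ref{thm:main} gives no exact formula lie, apart from finitely many points, in $(1/\sqrt2,\gamma_{10}]\cup[\gamma_7,\gamma_6]$. This set has measure less than $0.05$. There we still obtain the following estimate.

\begin{corollary}
Let $t=2\gamma^2-1>0$. Then $d-\LR_\epsilon(\cH^d_\gamma)=(1+o(1))\,td+O(1)$ as $t\to0$, uniformly in $d$ and $\epsilon$.
\end{corollary}
\begin{proof}
Let $r=\lfloor1/t\rfloor+1$, and let $q$ be the largest prime below $1+1/t$. Theorem~\ref{thm:main} gives $d/r-2\le d-\LR_\epsilon(\cH^d_\gamma)\le d/q$. Both $rt$ and $qt$ tend to $1$, the latter by the prime number theorem.
\end{proof}

\subsection{Concluding remarks and open problems}

Our results leave the following questions open.
\begin{enumerate}
\item What is $\LR_\epsilon(\cH^d_\gamma)$ for $\gamma_{r+1}<\gamma<\gamma_r$ when $r$ is not a prime power? For $r=6$, we only place it between $L_5(d)$ and $L_6(d)$.
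\item What is its value at the endpoints $\gamma=\gamma_r$, and can it depend on $\epsilon$ there?
\item What is the right sample size in Theorem~\ref{thm:samples}? We have not optimized the exponents in (i), and our proof of (ii) gives no explicit bound.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The lower bound}

We begin with the standard passage from a learner to a simplicial complex; compare~\cite{CCMY,Source}. The \emph{carrier} of a point of a simplicial complex is the smallest simplex containing it.

\begin{lemma}\label{lem:nerve}
Let $\cN\subset\bbS^{d-1}$ be finite, and let $\Delta$ be the space of realizable distributions supported on $\cN\times\{\pm1\}$. Suppose $\LR_\epsilon(\cH^d_\gamma)\le L$ and $\epsilon'>\epsilon$. Then there are a finite simplicial complex $Y$ of dimension at most $L-1$, whose vertices are hypotheses, and a continuous map $F:\Delta\to Y$ such that $\loss_\mu(h)<\epsilon'$ for every vertex $h$ of the carrier of $F(\mu)$.
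\end{lemma}
\begin{proof}
Take an $(\epsilon,\delta,L)$-learner with $\delta=1/(L+2)$. Let $U_h$ be the set of $\mu\in\Delta$ for which $\loss_\mu(h)<\epsilon'$ and the learner outputs $h$ with probability greater than $\delta$. Both quantities are polynomials in $\mu$, so $U_h$ is open.

The sets $U_h$ cover $\Delta$ because $(1-\delta)/L>\delta$. The cover has order at most $L$, since an output of probability greater than $\delta$ must be on the list. The space $\Delta$ is a finite union of simplices, so there is a finite subcover. Let $Y$ be its nerve, and define $F$ by a subordinate partition of unity.
\end{proof}

Let $q$ be a power of a prime $p$, and let $G$ be the elementary abelian group of order $q$. It acts on tuples indexed by $G$ by translating the indices. All chains and cohomology have coefficients in $\F_p$. We use Borel's fixed point criterion.

\begin{theorem}[{Borel; see~\cite[Chapter IV, \S1]{Hsiang}}]\label{thm:borel}
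Let $G$ act on a compact polyhedron $Z$. If the natural map $H^*(BG)\to H^*_G(Z)=H^*(EG\times_GZ)$ is injective, then $Z$ has a point fixed by $G$.
\end{theorem}

The next lemma adapts the argument of \"Ozaydin and Volovikov for the topological Tverberg theorem~\cite{Ozaydin,Volovikov}. The extra cell $e$ will accommodate tuples that contain short or zero vectors.

\begin{lemma}\label{lem:BU}
Let $\Sigma$ be the unit sphere of an orthogonal representation of $G$, with $N=\dim\Sigma\ge1$. Let $Y$ be a finite simplicial complex with $q\dim Y\le N$. Form $Y'$ by attaching to $Y$ one cell $e$ of dimension at least $\dim Y+2$.

Let $Z'\subset(Y')^q$ be the union of the product cells $\prod_{g\in G}\sigma_g$ in which at least one factor is a simplex of $Y$, and the factors that are simplices of $Y$ have no common vertex. Then no equivariant map $\Psi:\Sigma\to Z'$ is null-homotopic as a map into $(Y')^q$.
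\end{lemma}
\begin{proof}
Suppose $\Psi$ is such a map. The condition defining $Z'$ survives replacing a simplex by a face, or replacing $e$ by a simplex. So $Z'$ is a subcomplex. Let $Z=Z'\cap Y^q$. It contains no point $(y,\dots,y)$, so it has no fixed point.

Write $C(\cdot)$ for cellular chains. Since $Y$ has no cells of dimension $\dim e-1$, we have $\partial e=0$ in $C(Y')$. Sending every product cell with a factor $e$ to zero therefore defines an equivariant chain map $\rho:C((Y')^q)\to C(Y^q)$. It preserves the augmentation and maps $C(Z')$ to $C(Z)$.

Both $EG\times\Sigma$ and $EG\times Z'$ are free $G$-CW complexes. Take an equivariant cellular approximation of $\mathrm{id}\times\Psi$, project to $Z'$, and apply $\rho$. This gives an equivariant, augmentation-preserving chain map
\[\varphi:K\to C(Z),\qquad K=C(EG\times\Sigma).\]
The homology of $K$ is $\F_p$ in degrees $0$ and $N$, and zero elsewhere.

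As $\Psi$ is null-homotopic in $(Y')^q$, the map $\varphi$ sends every $N$-cycle to a boundary in $C(Y^q)$. But $Y^q$ has no cells above dimension $N$. Hence $\varphi$ vanishes on the subcomplex $K^+$ formed by the $N$-cycles and all chains of degree greater than $N$. We obtain equivariant chain maps
\[K/K^+\longrightarrow C(Z)\longrightarrow\F_p\]
whose composite is a quasi-isomorphism, since $K/K^+$ has homology only in degree $0$.

Now apply the functor $A\mapsto H^*(\mathrm{Hom}_G(C(EG)\otimes A,\F_p))$. It sends $\F_p$ to $H^*(BG)$ and $C(Z)$ to $H^*_G(Z)$, and it sends quasi-isomorphisms of nonnegatively graded complexes to isomorphisms. So $H^*(BG)\to H^*_G(Z)$ is injective, contradicting Theorem~\ref{thm:borel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose that $L=\LR_\epsilon(\cH^d_\gamma)<L_q(d)$. Since $q(\lfloor d/q\rfloor+1)\ge d+1$, this gives
\begin{equation}\label{eq:dims}
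L-1\le d-2\qquad\text{and}\qquad q(L-1)\le(q-1)d-1.
\end{equation}
Choose $\epsilon'\in(\epsilon,1/2)$ and $\beta\in(\gamma,\gamma_q)$, and put $\eta=\beta-\gamma$.

\emph{Smoothed point masses.}
Let $\cN\subset\bbS^{d-1}$ be a finite set whose open $\eta$-balls cover the sphere. For $z\in\bbS^{d-1}$, define a distribution on $\cN\times\{\pm1\}$ by
\[\mu_z(x,y)\propto(\eta-\norm{yx-z})_+ .\]
It depends continuously on $z$. Replacing $z$ by $-z$ flips all labels, so every hypothesis $h$ satisfies
\begin{equation}\label{eq:flip}
\loss_{\mu_z}(h)+\loss_{\mu_{-z}}(h)=1 .
\end{equation}
For a fixed unit vector $u$, any mixture of distributions $\mu_z$ with $\inp zu\ge\beta$ is realized by $u$. Let $F:\Delta\to Y$ be given by Lemma~\ref{lem:nerve}. Form $Y'$ by attaching a $d$-cell $e$ to $Y$ along $u\mapsto F(\mu_u)$, and let $\chi$ be its characteristic map from the unit ball of $\R^d$ to $Y'$.

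\emph{The configuration sphere.}
Let $\Sigma$ be the unit sphere of
\[V=\Big\{(w_g)_{g\in G}\in(\R^d)^q:\ \sum_gw_g=0\Big\}.\]
Its dimension is $(q-1)d-1\ge1$. Write $u_g=w_g/\norm{w_g}$ when $w_g\ne0$. Every $w\in\Sigma$ has at least two nonzero entries, and some two of them satisfy $\inp{u_g}{u_{g'}}\le-1/(q-1)$. Otherwise Cauchy--Schwarz would give
\[
0=\Big\lVert\sum_gw_g\Big\rVert^2>\sum_g\norm{w_g}^2-\frac1{q-1}\sum_{g\ne g'}\norm{w_g}\norm{w_{g'}}\ge0 .
\]
Such a pair has $\norm{u_g-u_{g'}}\ge2\gamma_q>2\beta$. By compactness, there is $\tau>0$ such that every $w\in\Sigma$ has a pair with $\norm{w_g},\norm{w_{g'}}>\tau$ and $\norm{u_g-u_{g'}}>2\beta$. Define continuous symmetric weights
\[
a_{gg'}=(\norm{w_g}-\tau)_+\,(\norm{w_{g'}}-\tau)_+\,(\norm{u_g-u_{g'}}-2\beta)_+,
\]
read as $0$ if either vector vanishes. Their sum $a=\sum_{g,g'}a_{gg'}$ is at least some $a_0>0$ on $\Sigma$. Fix $b>0$ so small that $a_0/(2(a_0+qb))\ge\epsilon'$.

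\emph{The distributions.}
If $a_{gg'}>0$, put $z_{gg'}=(u_g-u_{g'})/\norm{u_g-u_{g'}}$. Then
\[z_{g'g}=-z_{gg'}\qquad\text{and}\qquad\inp{z_{gg'}}{u_g}=\tfrac12\norm{u_g-u_{g'}}>\beta .\]
Let $I=\{g:\norm{w_g}\ge\tau\}$, which is nonempty. For $g\in I$, set
\[
\nu_g=\frac1{m_g}\Big(b\,\mu_{u_g}+\sum_{g'}a_{gg'}\,\mu_{z_{gg'}}\Big),\qquad m_g=b+\sum_{g'}a_{gg'} .
\]
This distribution is realized by $u_g$, and it is continuous on $\{w\in\Sigma:\norm{w_g}\ge\tau\}$.

\begin{claim}\label{cl:cancel}
For each $w\in\Sigma$, no hypothesis has loss less than $\epsilon'$ on all $\nu_g$ with $g\in I$.
\end{claim}
\begin{proof}
Pairing $(g,g')$ with $(g',g)$ and using \eqref{eq:flip} gives $\sum_{g\in I}m_g\loss_{\nu_g}(h)\ge a/2$. Also $\sum_{g\in I}m_g\le a+qb$. So one of the losses is at least $a/(2(a+qb))\ge\epsilon'$.
\end{proof}

\emph{The equivariant map.}
Define $\Psi:\Sigma\to(Y')^q$ by
\[
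\Psi(w)_g=\begin{cases}F(\nu_g)&\text{if }\norm{w_g}\ge\tau,\\ \chi(w_g/\tau)&\text{if }\norm{w_g}\le\tau.\end{cases}
\]
When $\norm{w_g}=\tau$, all $a_{gg'}$ vanish and both formulas give $F(\mu_{u_g})$. So $\Psi$ is continuous. It is equivariant because the construction treats the indices symmetrically. The coordinates outside $I$ lie in the open cell $e$. The carriers of the coordinates in $I$ have no common vertex, by Claim~\ref{cl:cancel}. Thus $\Psi$ maps into the space $Z'$ of Lemma~\ref{lem:BU}.

Finally, scale all the weights $a_{gg'}$ continuously to zero. The distributions remain realizable, so this is a homotopy in $(Y')^q$ from $\Psi$ to
\[w\mapsto\big(\chi(w_g/\max\{\tau,\norm{w_g}\})\big)_{g\in G}.\]
The latter map extends to all of $V$, so it is null-homotopic. By \eqref{eq:dims}, this contradicts Lemma~\ref{lem:BU}.
\end{proof}

\subsection{The upper bound}

All our learners estimate a separator and then round it at random. We first isolate the properties that the rounding needs.

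\begin{definition}
Fix $\epsilon,\delta$ and $\gamma'\in(0,\gamma)$. An \emph{$(L',\Lambda)$-rounding at level $\gamma'$} assigns a random hypothesis $H(w)$ to each $w$ in the unit ball of $\R^d$, such that the following hold whenever $\norm w\ge\gamma'$.
\begin{enumerate}
\item[(a)] $H(w)$ takes at most $L'$ values.
\item[(b)] For every $w'$ in the unit ball, the laws of $H(w)$ and $H(w')$ are within total variation distance $\Lambda\norm{w-w'}$.
\item[(c)] If $(x,y)\in\bbS^{d-1}\times\{\pm1\}$ and $y\inp xw\ge\gamma'$, then $\Pr[H(w)(x)\ne y]\le\epsilon\delta/8$.
\end{enumerate}
\end{definition}

If $\Lambda\ge1/\gamma'$, then (b) is automatic for $w'=0$, so $H(0)$ may be arbitrary. The next proof uses the familiar stability of regularized risk minimization~\cite{BE} in place of the averaged SVMs of~\cite{KKLVZ,Source}.

\begin{lemma}\label{lem:learner}
Suppose there is an $(L',\Lambda)$-rounding at level $\gamma'$, and let $L\ge(1-\delta/2)L'$ be an integer. Then $\cH^d_\gamma$ has an $(\epsilon,\delta,L)$-learner with
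\[n=\Big\lceil\frac{128\Lambda^2}{(\gamma-\gamma')^2\epsilon\delta^3}\Big\rceil\]
examples.
\end{lemma}
\begin{proof}
Put $\alpha=(\gamma-\gamma')^2\epsilon\delta/8$. For realizable $\mu$, let $w_\mu$ minimize
\[R_\mu(w)=\E_{(x,y)\sim\mu}\big[(\gamma-y\inp xw)_+^2\big]+\alpha\norm w^2\]
over $\R^d$. A unit vector realizing $\mu$ has value $\alpha$. So $\norm{w_\mu}\le1$, and the expectation term at $w_\mu$ is at most $\alpha$. By Markov's inequality,
\begin{equation}\label{eq:margin}
\Pr_{(x,y)\sim\mu}[y\inp x{w_\mu}<\gamma']\le\epsilon\delta/8 .
\end{equation}
In particular, $\norm{w_\mu}\ge\gamma'$.

The learner forms the empirical distribution $\hat\mu$ of its sample, which is realizable almost surely, and outputs $H(w_{\hat\mu})$. Since $\nabla R_\mu(w_\mu)=0$, the vector $\nabla R_{\hat\mu}(w_\mu)$ is the average of $n$ independent centered copies of $-2(\gamma-y\inp x{w_\mu})_+\,yx$. Its second moment is therefore at most $4\alpha/n$. As $R_{\hat\mu}$ is $2\alpha$-strongly convex,
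\[\E\norm{w_{\hat\mu}-w_\mu}\le\frac{\E\norm{\nabla R_{\hat\mu}(w_\mu)}}{2\alpha}\le\frac1{\sqrt{\alpha n}}\le\frac\delta{4\Lambda}.\]
By (b), the law of the output is within total variation distance $\delta/4$ of the law of $H(w_\mu)$.

By (c) and \eqref{eq:margin}, the expected loss of $H(w_\mu)$ is at most $\epsilon\delta/4$. So its loss exceeds $\epsilon$ with probability at most $\delta/4$. By (a), its $L$ most likely values have total probability at least $\min\{1,L/L'\}\ge1-\delta/2$. Let the list consist of those among them with loss at most $\epsilon$. The output misses this list with probability at most $\delta/4+\delta/4+\delta/2=\delta$.
\end{proof}

\paragraph{From covers to roundings.}
Let $U_1,\dots,U_t$ be a cover of $\bbS^{m-1}$ by nonempty open sets that attains $M(m,\gamma)$. Choose $\beta\in(0,\gamma)$ such that all the diameters are at most $2\beta$. For $u\in\bbS^{m-1}$ and $x\in\R^m$, define
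\begin{equation}\label{eq:fpsi}
f_i(u)=\frac{\mathrm{dist}(u,\bbS^{m-1}\setminus U_i)}{\sum_j\mathrm{dist}(u,\bbS^{m-1}\setminus U_j)},\qquad
\psi_i(x)=\frac12\Big(\sup_{u\in U_i}\inp ux+\inf_{u\in U_i}\inp ux\Big).
\end{equation}
The $f_i$ form a Lipschitz partition of unity. Moreover,
\begin{equation}\label{eq:mid}
|\psi_i(x)|\le\norm x,\qquad\text{and}\qquad|\psi_i(x)-\inp ux|\le\beta\norm x\quad\text{whenever }f_i(u)>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use \eqref{eq:fpsi} with $m=d$, and fix $\gamma'\in(\beta,\gamma)$. For $w\ne0$, let $H(w)=\sgn\psi_i$ with probability $f_i(w/\norm w)$. This takes at most $M(d,\gamma)$ values. If $y\inp xw\ge\gamma'$, then \eqref{eq:mid} gives $y\psi_i(x)\ge\gamma'-\beta>0$ for every index $i$ that can be chosen. Condition (b) holds for some finite $\Lambda$, because the $f_i$ are Lipschitz and
\[\Big\lVert\frac w{\norm w}-\frac{w'}{\norm{w'}}\Big\rVert\le\frac{2\norm{w-w'}}{\norm w}.\]
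Lemma~\ref{lem:learner} now gives $\LR_\epsilon(\cH^d_\gamma)\le M(d,\gamma)$.

To bound $M(d,\gamma)$ by $k+1$, it suffices to map $\bbS^{d-1}$ continuously to a compact $k$-dimensional polyhedron so that all fibers have diameter at most $2\beta$, for some $\beta<\gamma$. Indeed, by compactness, sufficiently small sets then have preimages of diameter at most $\beta+\gamma$. The open vertex stars of a fine triangulation pull back to the required cover. A homeomorphism onto the boundary of a simplex gives $M(d,\gamma)\le d$.

For the remaining bound we use a product of maps on $\R^r$. Each factor is a variant of Shchepin's map described in~\cite[Remark~6.10]{AKV}. Let $v_0,\dots,v_r\in\R^r$ be unit vectors with pairwise inner products $-1/r$, so that $\sum_iv_i=0$. Define the continuous map
\[
P(w)=w-\frac r{r+1}\sum_{i=0}^r\Big(\inp w{v_i}-\max_{j\ne i}\inp w{v_j}\Big)_+v_i .
\]
Let $i$ maximize $\inp w{v_i}$. Then $w=P(w)+sv_i$ with $s\ge0$, and the maximum of $\inp{P(w)}{v_j}$ is attained both at $j=i$ and at another index. This has two consequences. First, $P$ takes values in a finite union of hyperplanes. Second, $\inp{P(w)}{v_i}\ge0$, and hence $s\le\norm w$. If $P(w')=P(w)$, and $w'=P(w)+s'v_{i'}$ is the corresponding decomposition, then
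\begin{equation}\label{eq:block}
\inp w{w'}\ge ss'\inp{v_i}{v_{i'}}\ge-\norm w\norm{w'}/r .
\end{equation}

Split $\R^d$ into $\lfloor d/r\rfloor$ blocks of dimension $r$ and a remainder. Apply $P$ on each block and the identity on the remainder. The image of $\bbS^{d-1}$ lies in a compact polyhedron of dimension $d-\lfloor d/r\rfloor$. By \eqref{eq:block} and Cauchy--Schwarz, two unit vectors with the same image have inner product at least $-1/r$. Their distance is thus at most $\sqrt{2+2/r}=2\gamma_{r+1}$. Hence $M(d,\gamma)\le d+1-\lfloor d/r\rfloor$ for $\gamma>\gamma_{r+1}$.
\end{proof}

\section{Dimension-free sample complexity}

This section proves Theorem~\ref{thm:samples}. By Lemma~\ref{lem:learner}, we need roundings whose Lipschitz constant does not grow with $d$, and whose number of values is within a factor $1+\delta/2$ of the target list size.

\subsection{Sparsification with few outputs}

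The following scheme draws on three known ideas: sampling coordinates in proportion to their squares~\cite{CHW}, rounding all coordinates with one shared random shift, and fixing a small set of random seeds by a union bound~\cite{Newman}. What matters here is that in (i) the number of seeds is \emph{added} to the number of nonzero coordinates, rather than multiplied by it.

\begin{lemma}\label{lem:sparse}
Let $C\ge3$ and $1\le T\le D$ be integers, and put $\zeta=6\ln C/\sqrt C$. There is a random map $\Phi$ from the unit ball of $\R^D$ to $\R^D$ such that, for all $a,a',v$ in the unit ball:
\begin{enumerate}
\item[(i)] $\Phi(a)$ takes at most $T+\norm a_0$ values;
\item[(ii)] $\Pr[\Phi(a)\ne\Phi(a')]\le(2CD/T)\norm{a-a'}$;
\item[(iii)] if $\inp av\ge\kappa>0$, then $\Pr[\inp{\Phi(a)}v\le0]\le\zeta/\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B=CD$ and $b_\ell=\sqrt\ell-\sqrt{\ell-1}$, so that $b_\ell\le1/\sqrt\ell$. A \emph{token} is a triple $(i,\sigma,\ell)\in[D]\times\{\pm1\}\times[2B]$. Its \emph{value} is the vector $\sigma b_\ell e_i/\sqrt B$, where $e_i$ is the $i$th standard basis vector.

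Let $\mathcal K=\{k\in\Z^D:\norm k_1\le2B\}$. The tokens of $k\in\mathcal K$ are the triples $(i,\sgn k_i,\ell)$ with $1\le\ell\le|k_i|$. Their values sum to the vector $A(k)$ with entries $\sgn(k_i)\sqrt{|k_i|/B}$. The token sets of $k$ and $k'$ differ in exactly $\norm{k-k'}_1$ elements. Given a coloring of all tokens with colors in $[T]$, let $A_j(k)$ be the sum of the values of the tokens of $k$ that have color $j$.

\begin{claim}\label{cl:color}
There is a coloring such that, for all $k\in\mathcal K$ and $J\subseteq[T]$,
\[\Big\lVert\sum_{j\in J}A_j(k)-\frac{|J|}TA(k)\Big\rVert\le\frac{\sqrt2+\sqrt{12}\ln C}{\sqrt C}.\]
\end{claim}
\begin{proof}
Color the tokens independently and uniformly, and fix $k$ and $J$. Up to sign, the $i$th entry of the vector in question is
\[
\frac1{\sqrt B}\sum_{\ell=1}^{|k_i|}b_\ell\Big(\mathbf 1[(i,\sgn k_i,\ell)\text{ has its color in }J]-\frac{|J|}T\Big)=\frac{W_i+X_i}{\sqrt B},
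\]
where $W_i$ collects the terms with $\ell\le|k_i|/C$ and $X_i$ collects the rest. By telescoping, $|W_i|\le\sqrt{|k_i|/C}$, so $\norm W^2\le2D$.

The $X_i$ are independent and centered, and
\[\sum_{|k_i|/C<\ell\le|k_i|}b_\ell^2\le1+\ln C\le2\ln C .\]
Hoeffding's lemma gives $\E e^{\theta X_i}\le e^{\theta^2(\ln C)/4}$ for all real $\theta$. Averaging over a centered Gaussian $\theta$ of variance $1/\ln C$ yields $\E e^{X_i^2/(2\ln C)}\le\sqrt2$. By Markov's inequality,
\[\Pr\big[\norm X^2\ge12D\ln^2C\big]\le2^{D/2}C^{-6D}.\]
The number of pairs $(k,J)$ is at most
\[2^D\binom{2B+D}D2^T\le\big(4e(2C+1)\big)^D\le C^{5D}.\]
Since $\sqrt2<C$, some coloring has $\norm X^2<12D\ln^2C$ for all pairs.
\end{proof}

Fix such a coloring. Choose $j\in[T]$ and $\vartheta\in[0,1)$ independently and uniformly, and set
\[k(a,\vartheta)_i=\big\lfloor Ba_i|a_i|+\vartheta\big\rfloor,\qquad\Phi(a)=A_j(k(a,\vartheta)).\]
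The integer $k(a,\vartheta)_i$ is within $1$ of $Ba_i|a_i|$, and it is either zero or of the same sign as $a_i$. Therefore $\norm{k(a,\vartheta)}_1\le B+D\le2B$, and
\begin{equation}\label{eq:approx}
\norm{A(k(a,\vartheta))-a}\le\sqrt{D/B}=1/\sqrt C .
\end{equation}

For (i), let $\vartheta$ increase through $[0,1)$. The entry $k(a,\vartheta)_i$ stays zero if $a_i=0$, and otherwise changes at most once, by $1$. Each change adds or removes one token, so it affects only one of the $T$ vectors $A_j$. At most $T+\norm a_0$ vectors occur in total.

For (ii), note that $\E|\lfloor s+\vartheta\rfloor-\lfloor s'+\vartheta\rfloor|=|s-s'|$ for all real $s,s'$. The two outputs differ only if $j$ is the color of a token in the symmetric difference of the two token sets. This has probability at most
\[
\frac BT\sum_i\big|a_i|a_i|-a'_i|a'_i|\big|\le\frac BT\sum_i(|a_i|+|a'_i|)\,|a_i-a'_i|\le\frac{2B}T\norm{a-a'}.
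\]

For (iii), fix $\vartheta$, write $k=k(a,\vartheta)$, and let $J=\{j:\inp{A_j(k)}v\le0\}$. By Claim~\ref{cl:color} and \eqref{eq:approx},
\[
\frac{|J|}T\kappa\le\Big\langle\frac{|J|}Ta-\sum_{j\in J}A_j(k),\,v\Big\rangle\le\frac{1+\sqrt2+\sqrt{12}\ln C}{\sqrt C}\le\zeta .\qedhere
\]
\end{proof}

\subsection{The learners}

\begin{proof}[Proof of Theorem~\ref{thm:samples}(i)]
We construct roundings at level $\gamma'=\gamma/2$.

Suppose first that $d\ge2/\delta$. Apply Lemma~\ref{lem:sparse} with $D=d$ and $T=\lfloor\delta d/2\rfloor\ge\delta d/4$. Choose
\[C=O\Big((\gamma\epsilon\delta)^{-2}\log^2\frac1{\gamma\epsilon\delta}\Big)\]
so that $\zeta\le\gamma'\epsilon\delta/8$, and let $H(w)(x)=\sgn\inp{\Phi(w)}x$. Taking $v=yx$ in the lemma shows that $H$ is a $(d+T,\,8C/\delta)$-rounding. Since $(1-\delta/2)(d+T)\le d$, Lemma~\ref{lem:learner} gives an $(\epsilon,\delta,d)$-learner with $O(C^2\gamma^{-2}\epsilon^{-1}\delta^{-5})$ examples, as required.

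Now suppose that $d<2/\delta$. Let $Q=\lceil4\sqrt d/\gamma\rceil$, and choose $\vartheta\in[0,1)$ uniformly. For $w\ne0$, put
\[k_i=\big\lfloor Qw_i/\norm w_\infty+\vartheta\big\rfloor,\qquad H(w)(x)=\sgn\inp kx .\]
As $\vartheta$ increases, each entry of $k$ changes at most once, and an entry with $|w_i|=\norm w_\infty$ does not change. So $H(w)$ takes at most $d$ values. If $y\inp xw\ge\gamma/2$, then $y\inp kx\ge Q\gamma/2-\sqrt d>0$. If $\norm w\ge\gamma/2$, the total variation distance in (b) is at most
\[
Q\Big\lVert\frac w{\norm w_\infty}-\frac{w'}{\norm{w'}_\infty}\Big\rVert_1\le\frac{2Qd\norm{w-w'}_\infty}{\norm w_\infty}\le\frac{4Qd^{3/2}}\gamma\norm{w-w'}.
\]
Thus $H$ is a $(d,O(\gamma^{-2}\delta^{-2}))$-rounding, and Lemma~\ref{lem:learner} needs $O(\gamma^{-6}\epsilon^{-1}\delta^{-7})$ examples.
\end{proof}

To go below $d$, we use a nearly optimal cover in a fixed dimension to replace the weight vector by a sparse one.

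\begin{proof}[Proof of Theorem~\ref{thm:samples}(ii)]
Let $\lambda=\inf_{m\ge2}M(m,\gamma)/m$. Theorem~\ref{thm:main} with $q=2$ gives $\lambda\ge1/2$. Fix $m\ge2$ with $M(m,\gamma)\le(1+\delta/8)\lambda m$. Let $t$, $\beta$, $f_i$ and $\psi_i$ be as in \eqref{eq:fpsi} for this $m$. These choices depend only on $\gamma$ and $\delta$. Theorem~\ref{thm:main}(ii) handles the finitely many dimensions $d<16m/\delta$, so assume $d\ge16m/\delta$.

For $w,x\in\R^m$, define vectors in $\R^t$ by
\[\pi(w)=\big(\norm w\,f_i(w/\norm w)\big)_{i\le t},\qquad\psi(x)=(\psi_i(x))_{i\le t},\]
with $\pi(0)=0$. As the positively homogeneous extension of a Lipschitz map on the sphere, $\pi$ is Lipschitz, say with constant $\Lambda_0$. By \eqref{eq:mid},
\[
\norm{\pi(w)}\le\norm w,\qquad\norm{\psi(x)}\le\sqrt t\,\norm x,\qquad|\inp{\pi(w)}{\psi(x)}-\inp wx|\le\beta\norm w\norm x .
\]
Pad vectors in $\R^d$ with zeros and split them into $c=\lceil d/m\rceil$ blocks of dimension $m$. Applying $\pi$ and $\psi$ to each block gives maps $\R^d\to\R^D$, with $D=ct$, which we again call $\pi$ and $\psi$. The Lipschitz constant $\Lambda_0$ and the three inequalities are preserved, the last by Cauchy--Schwarz. Moreover,
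\[\norm{\pi(w)}_0\le cM(m,\gamma)\le(1+\delta/8)\lambda(d+m)\le(1+\delta/4)\lambda d .\]

Put $\gamma'=(\beta+\gamma)/2$ and $\kappa=(\gamma'-\beta)/\sqrt t$. Let $T=\lfloor\delta d/16\rfloor$, so that $\delta d/32\le T\le\delta\lambda d/8$. Since $t\ge M(m,\gamma)\ge m/2$, we have $T\le d/2\le D\le td$. Choose $C$, independently of $d$, with $\zeta\le\kappa\epsilon\delta/8$. With $\Phi$ from Lemma~\ref{lem:sparse}, define
\[H(w)(x)=\sgn\inp{\Phi(\pi(w))}{\psi(x)} .\]

We check that $H$ is a rounding at level $\gamma'$. The number of its values is at most
\[T+(1+\delta/4)\lambda d\le(1+\delta/2)\lambda d\le(1+\delta/2)M(d,\gamma).\]
Condition (b) holds with $\Lambda=64Ct\Lambda_0/\delta$. If $y\inp xw\ge\gamma'$, then $v=y\psi(x)/\sqrt t$ lies in the unit ball and $\inp{\pi(w)}v\ge\kappa$, which gives (c). Neither $\Lambda$ nor $\gamma'$ depends on $d$. Lemma~\ref{lem:learner} with $L=M(d,\gamma)$ completes the proof.
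\end{proof}

\subsection{Optimality of the list size}

It remains to show that covers lose nothing at almost every margin. As in~\cite{Tight}, we use a very small error to force the sets of the induced cover to be small.

\begin{proof}[Proof of Theorem~\ref{thm:samples}(iii)]
We show that
\begin{equation}\label{eq:sandwich}
M(d,\gamma'')\le\LR(\cH^d_\gamma)\le M(d,\gamma)\qquad\text{whenever }\gamma<\gamma''<1 .
\end{equation}
The second inequality is Theorem~\ref{thm:main}(ii). For the first, choose $\beta\in(\gamma,\gamma'')$ and put $\eta=(\beta-\gamma)/2$. Let $\cN$ be a finite $\eta$-net of $\bbS^{d-1}$. For a unit vector $u$, define a distribution on $\cN\times\{\pm1\}$ by
\[\nu_u(x,y)\propto(y\inp xu-\gamma)_+ .\]
The total weight is positive and at most $|\cN|$. The distribution $\nu_u$ is realizable and depends continuously on $u$.

Suppose $\norm{u-u'}\ge2\beta$, and pick $x\in\cN$ within $\eta$ of $(u-u')/\norm{u-u'}$. Then $\inp xu\ge\gamma+\eta$ and $\inp x{u'}\le-\gamma-\eta$. So both $\nu_u(x,1)$ and $\nu_{u'}(x,-1)$ are at least $\epsilon'=\eta/|\cN|$, and no hypothesis has loss less than $\epsilon'$ on both distributions.

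Apply Lemma~\ref{lem:nerve} with $\epsilon=\epsilon'/2$ and $L=\LR(\cH^d_\gamma)$. Under $u\mapsto F(\nu_u)$, the open vertex stars of $Y$ pull back to an open cover of order at most $L$ by sets of diameter at most $2\beta$. This proves \eqref{eq:sandwich}.

For each $d$, the function $\gamma\mapsto M(d,\gamma)$ is nonincreasing with values in $\{1,\dots,d\}$, so it has finitely many discontinuities. At every other $\gamma$, \eqref{eq:sandwich} gives $\LR(\cH^d_\gamma)=M(d,\gamma)$. The union of the discontinuities over all $d$ is countable.
\end{proof}

\end{document}
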